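# The Complexity of Solving a Cubic Program

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of deciding whether a polynomial of degree three reaches a given value on a polyhedron. In degree two this problem is NP-complete, and in degree four it is complete for the existential theory of the reals. We prove that in degree three it is complete for $\mathrm{NP}^{\mathrm{PosSLP}}$, where PosSLP is the problem of deciding the sign of an integer given by an arithmetic circuit. In particular, cubic programming is in NP if and only if PosSLP is.

The upper bound comes from an approximation theorem. Every cubic program over a nonempty polytope in $n$ variables has a solution of relative error $\mu$ that some circuit, depending on the instance, computes with $O(n^4\log\log(1/\mu))$ arithmetic operations. The lower bound comes from simulating integer arithmetic in the group of unit quaternions.

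**Key words:** cubic programming, approximation, arithmetic circuits, existential theory of the reals.

**Abbreviated title:** Cubic Programming

## 1 Introduction

In combinatorial optimization, a claim that some value can be reached is usually easy to certify: one exhibits a solution. In nonlinear optimization it is not clear that a solution can be written down. Bellare and Rogaway [5], in their study of approximation for polynomial, quadratic and quartic programs, recorded the resulting gap in our knowledge. Quadratic programming is in NP [19], while polynomial programming was known to be in polynomial space [8] and not known to be in NP.

Most of this gap is now understood. Quadratic programming is NP-complete [15, 19]. Quartic programming is complete for $\exists\mathbb R$, the class of problems reducible to the solvability of polynomial systems over the reals. This holds even on a box, as one sees by summing the squares of the bounded quadratic equations of [1]. Higher fixed degrees add nothing further.

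This leaves degree three. The optimum of a cubic program can be irrational, so the argument for quadratics fails. The square of a quadratic equation is not available, so the argument for quartics fails too. We show that cubic programming is complete for a third class, which lies between the other two. We first ask how briefly a very accurate solution can be described, and then use the answer to classify the exact problem.

### 1.1 The Size of Accurate Solutions

Let $f^*$ and $f_*$ be the maximum and minimum of a polynomial $f$ on a polytope $S$. As in [5], we measure error against the range of $f$, and call $x\in S$ a *$\mu$-approximate solution* if $f^*-f(x)\le\mu(f^*-f_*)$.

For any fixed degree, rounding an optimal point gives such a solution with a description whose length grows like $\log(1/\mu)$. Exact decisions, however, can require $\mu$ to be doubly exponentially small. For cubics there is an exponentially shorter description.

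**Theorem 1.1** *Let $S=\{x\in\mathbb R^n: Ax\le b\}$ be nonempty and bounded, let $f$ be a real polynomial of degree at most three, and let $0<\mu\le 1/4$. Then some arithmetic circuit with $O(n^4\log\log(1/\mu))$ gates, whose inputs are $1$ and the coefficients of $f$, $A$ and $b$, outputs a $\mu$-approximate solution.*

The implied constant is absolute. The bound does not involve the number of constraints, the size of the coefficients or any condition number. The circuit depends on the instance, and we do not claim that it can be found quickly. The dependence on $\mu$ is optimal already for $n=1$.

### 1.2 The Complexity of Cubic Programming

PosSLP asks whether an integer built from $1$ by a given sequence of additions, subtractions and multiplications is positive. Allender, Bürgisser, Kjeldgaard-Pedersen and Miltersen [3] showed that $\mathrm P^{\mathrm{PosSLP}}$ is polynomial time on a machine doing exact arithmetic and comparisons at unit cost. The class $\mathrm{NP}^{\mathrm{PosSLP}}$ results when this machine may guess bits, a feature known as digital nondeterminism [9]. If it may guess real numbers we get $\exists\mathbb R$. Thus

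$$\mathrm{NP}\ \subseteq\ \mathrm{NP}^{\mathrm{PosSLP}}\ \subseteq\ \exists\mathbb R .$$

Our main result is that these three classes correspond to the degrees two, three and four. CUBIC PROGRAMMING asks whether a given cubic is nonnegative at some point of a given polyhedron.

**Theorem 1.2** CUBIC PROGRAMMING *is $\mathrm{NP}^{\mathrm{PosSLP}}$-complete, and so is its version with a strict inequality. Both remain complete under any one of the following restrictions: the feasible region is the unit box; the feasible region is the standard simplex; the feasible region is bounded and all integers in the instance lie in $\{0,\pm1,\pm2\}$.*

PosSLP reduces to its complement, since an integer $N$ is positive exactly when $1-N$ is not. So if PosSLP is in NP then $\mathrm{NP}^{\mathrm{PosSLP}}=\mathrm{NP}$. It follows that *cubic programming is in* NP *if and only if* PosSLP *is in* NP. It also follows that quartic programming does not reduce to cubic programming unless $\exists\mathbb R=\mathrm{NP}^{\mathrm{PosSLP}}$. Whether either collapse occurs is open, and we do not decide it.

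The proof classifies two related problems. A form is *copositive* if it is nonnegative on the nonnegative orthant. For quadratic forms, testing this is coNP-complete [13].

**Theorem 1.3** *Deciding whether a cubic is unbounded above on a polyhedron is $\mathrm{NP}^{\mathrm{PosSLP}}$-complete. Deciding whether a cubic form is copositive is $\mathrm{coNP}^{\mathrm{PosSLP}}$-complete.*

A concave quadratic can be maximized exactly in polynomial time [12]. In degree three the arithmetic difficulty survives concavity.

**Theorem 1.4** CUBIC PROGRAMMING *is* PosSLP*-hard even when the feasible region is the unit box and the Hessian of the objective is negative definite throughout it.*

Finally, the circuits in our certificates cannot be replaced by rational points written in binary. This needs no complexity assumption.

**Theorem 1.5** *For infinitely many $n$ there is a cubic $f$, with integer coefficients of $n^{O(1)}$ bits, that is positive somewhere in $[0,1]^n$, although every rational point of $[0,1]^n$ at which it is positive has $2^{\Omega(n)}$ bits.*

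### 1.3 Background, Techniques and Related Work

The closest earlier work on certificates is by Bienstock, Del Pia and Hildebrand [7], who study when systems with a cubic constraint have rational solutions, and when a cubic is unbounded along a ray. Ahmadi and Zhang [2] relate the local minima of an unconstrained cubic to semidefinite programming, and show that these minima form a convex set.

On the convex side, Slot, Steurer and Wiedmer [16] give a polynomial time algorithm for approximate convex polynomial programming. Theorem 1.4 is an obstacle to an exact version. Tarasov and Vyalyi [17] proved PosSLP-hardness for semidefinite programming, where many nonlinear constraints are available.

The general plan of our upper bound is known. One runs Newton's method with unit cost arithmetic until the error is below an algebraic separation bound. Tiwari [18] used this plan for sums of square roots (see also [3]), and Etessami, Stewart and Yannakakis [11] used it for probabilistic polynomial systems.

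Our difficulty is to find a starting point. The optimum may be extremely close to the boundary of its face, and the Hessian there may be singular or extremely ill conditioned. We show that global optimality bounds each cubic coefficient in terms of the quadratic ones. As a result, if the variables are released one at a time in a suitable order, every intermediate problem is well conditioned.

For the lower bound one would like a nonnegative cubic that vanishes exactly on the graph of multiplication. The convexity theorem of [2] rules this out on any open set meeting the graph. We use instead a cubic that enforces $w=u\bar v$ for quaternions *provided* $u$ and $v$ have norm one. The proviso then holds for $w$, and so passes along a computation. This polynomial is the quaternionic form of the familiar determinant of a $3\times3$ correlation matrix.

It remains to do integer arithmetic with unit quaternions. The idea that products in a group can add while commutators multiply goes back to Ben-Or and Cleve [6]. Commutators of rotations near the identity also underlie the Solovay–Kitaev algorithm [10].

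## 2 Preliminaries

Logarithms are to base two. A *cubic* is a polynomial of total degree at most three. Integers are written in binary, and reductions are polynomial time many-one reductions. The *standard simplex* is $\{x\ge0:\sum_i x_i\le1\}$.

**Definition 2.1** *An* arithmetic circuit *is a sequence of gates, each applying one of $+,-,\times,\div$ to two inputs or earlier gates. The constant $1$ is always an input. Some of the values are designated as outputs. They are defined provided that no division by zero occurs.*

Divisions can be removed by keeping a numerator and a denominator for each gate. So with a PosSLP oracle we can test in polynomial time whether a circuit with rational inputs is defined, and find the signs of its outputs. Here are the problems we consider.

PosSLP

*Instance:* A division-free circuit with one output, whose only input is $1$.
*Question:* Is the output positive?

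CUBIC PROGRAMMING

*Instance:* A cubic $f$ in $n$ variables with integer coefficients, an integer matrix $A$ and an integer vector $b$.
*Question:* Is there an $x\in\mathbb R^n$ with $Ax\le b$ and $f(x)\ge0$? The strict version asks for $f(x)>0$.

POSITIVE OUTPUTS

*Instance:* A division-free circuit with inputs $1,z_1,\dots,z_r$, whose outputs are nonzero for all $z\in\{-1,1\}^r$.
*Question:* Is there a $z\in\{-1,1\}^r$ for which all outputs are positive?

We need a standard separation bound. It follows from quantifier elimination [4, Theorem 14.16] and Cauchy's bound on the roots of an integer polynomial.

**Theorem 2.2** [4] *There is a constant $c$ with the following property. Let $\Psi(x,t)$ be a Boolean combination of polynomial inequalities of degree at most four in $x\in\mathbb R^n$ and $t\in\mathbb R$, with integer coefficients of at most $L$ bits. Then $\{t:\exists x\,\Psi(x,t)\}$ is a finite union of points and intervals, and each of its finite nonzero endpoints has absolute value between $2^{-L2^{cn}}$ and $2^{L2^{cn}}$.*

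We also use Markov's inequality for polynomials: a univariate cubic mapping $[0,1]$ into $[0,1]$ has derivative at most $9$ in absolute value there.

We identify the quaternions with $\mathbb R^4$, with basis $1,\mathbf i,\mathbf j,\mathbf k$, inner product $\langle\cdot,\cdot\rangle$ and Euclidean norm $|\cdot|$. The norm is multiplicative, and the inverse of a unit quaternion $u$ is its conjugate $\bar u$. The unit $\omega=(1+\mathbf i+\mathbf j+\mathbf k)/2$ satisfies $\omega\mathbf i\bar\omega=\mathbf j$ and $\bar\omega\mathbf i\omega=\mathbf k$.

## 3 The Size of Accurate Solutions

In this section we prove Theorem 1.1. A vertex of $S$ solves a nonsingular $n\times n$ subsystem of $Ax=b$, so Gaussian elimination with a suitable fixed pivot order computes it with $O(n^3)$ gates. If $f$ is constant on $S$, any vertex will do. Otherwise put

$$g=\frac{f^*-f}{f^*-f_*},$$

which maps $S$ into $[0,1]$. We must compute a point of $S$ with $g\le\mu$. The function $g$ is used only in the analysis.

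**Choosing a face.** By Carathéodory's theorem, some simplex $\Delta$ spanned by vertices of $S$ contains a zero of $g$. Let $\epsilon=\mu/(2n)$. Choose a face $F$ of $\Delta$ and a point $z\in F$ so as to minimize $g(z)+\epsilon\dim F$. Then $z$ minimizes $g$ on $F$, and $g(z)\le\mu/2$. Let $d=\dim F$. If $d=0$ we output the vertex $z$, so assume $d\ge1$.

Let $v_0,\dots,v_d$ be the vertices of $F$ and $z_0,\dots,z_d$ the barycentric coordinates of $z$, numbered so that $z_0$ is largest. We claim that

$$z_i\ \ge\ \epsilon/9\qquad\text{for all } i. \tag{1}$$

Indeed, if $z_i<1$, write $z=z_iv_i+(1-z_i)z'$ with $z'$ in the facet of $F$ opposite $v_i$. The choice of $F$ and $z$ gives $g(z')\ge g(z)+\epsilon$. Markov's inequality on the segment from $z'$ to $v_i$ gives $g(z')-g(z)\le 9z_i$. This proves (1).

**Choosing coordinates.** The circuit works with the barycentric coordinates $x_1,\dots,x_d$ on the affine hull of $F$, the remaining one being $x_0=1-\sum_{i\ge1}x_i$. For the analysis, write $x_i=z_i(1+h_i)$ for $i\ge1$. Since $z_0$ is largest, the point lies in $F$ whenever $\|h\|_\infty\le1/d$. As $z$ is a minimizer,

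$$g-g(z)=Q+T,$$

where $Q$ is a positive semidefinite quadratic form in $h$ and $T$ is a cubic form.

Complete squares in $Q$, always taking next the variable with the largest remaining diagonal coefficient. After renumbering the indices $1,\dots,d$, this expresses $Q$ as a combination, with nonincreasing nonnegative weights, of the squares of forms

$$u_i=d\,2^d\Big(h_i+\sum_{l>i}c_{il}h_l\Big),\qquad |c_{il}|\le1 .$$

The bound on $c_{il}$ holds because no entry of a positive semidefinite matrix exceeds its largest diagonal entry in absolute value. If the remaining form becomes zero, we take the remaining weights and $c_{il}$ to be zero. Thus

$$Q=\sum_{i=1}^d\sigma_i^2u_i^2,\qquad \sigma_1\ge\dots\ge\sigma_d\ge0 .$$

Back substitution shows that $\|u\|_\infty\le1$ implies $\|h\|_\infty\le1/d$. So the cube $\|u\|_\infty\le1$ lies in $F$, and $0\le Q+T\le1$ on it. Replacing $u$ by $-u$, we obtain

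$$|T(u)|\le Q(u)\le1\qquad\text{for }\|u\|_\infty\le1 . \tag{2}$$

In particular $\sigma_1\le1$. Note also that fixing $x_{j+1},\dots,x_d$ is the same as fixing $u_{j+1},\dots,u_d$.

**Lemma 3.1** *There is an absolute constant $C\ge1$ such that*

$$T(u)=\sum_{a\le b\le c}t_{abc}\,(\sigma_au_a)(\sigma_bu_b)\,u_c\qquad\text{with all } |t_{abc}|\le C .$$

**Proof:** Let $T_{abc}$ be the coefficient of $u_au_bu_c$. We must show that $|T_{abc}|\le C\sigma_a\sigma_b$. By equivalence of norms, there is a constant $C_0\ge1$ such that every coefficient of a cubic in at most three variables is bounded by $C_0$ times its largest absolute value on the cube $[-1,1]^3$.

Set all variables other than $u_a,u_b,u_c$ to zero. If $a=b$, then (2) gives $|T_{abc}|\le3C_0\sigma_a^2$. If $a<b$, replace $u_a$ by $\tau u_a$, where $0<\tau\le1$. Then (2) gives

$$\tau\,|T_{abc}|\le C_0(\tau^2\sigma_a^2+2\sigma_b^2).$$

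Take $\tau=\sigma_b/\sigma_a$ if $\sigma_b>0$, and let $\tau\to0$ otherwise. In all cases $C=3C_0$ suffices. ∎

**The circuit.** Put

$$\Lambda=6Cd^3,\qquad \eta=\frac1{4\Lambda},\qquad \ell=\lceil\log\log(4/\mu)\rceil,$$

and let $J$ be the number of indices $j$ with $\sigma_j\ge\mu$. The circuit first computes $v_0,\dots,v_d$ and the coefficients of $f$ as a polynomial in $x_1,\dots,x_d$. This takes $O(n^4)$ gates.

It then computes a starting point with $\|u\|_\infty\le\eta$. For this it is enough that each $x_i$ approximate $z_i$ with relative error at most $\eta/(d^22^d)$. By (1) we can take $x_i=M_i2^{-E_i}$, where $M_i$ is an integer of $O(d)$ bits and $E_i=O(d+\log(n/\mu))$. With repeated squaring, each $x_i$ needs $O(n+\log\log(1/\mu))$ gates.

Finally it runs stages $j=1,\dots,J$. In stage $j$ it holds $x_{j+1},\dots,x_d$ fixed and takes $\ell$ Newton steps toward a critical point of $f$ in the variables $x_1,\dots,x_j$. A step costs $O(n^3)$ gates, so the total size is as claimed.

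To analyze the stages, put $\sigma_{d+1}=0$ and $\tau_j=\max(\sigma_j,\mu)$.

**Lemma 3.2** *All the Newton steps are defined. For $0\le j\le J$, the point reached after $j$ stages satisfies*

$$\sum_{i\le j}\sigma_i^2u_i^2\le\eta^2\tau_{j+1}^2\qquad\text{and}\qquad |u_i|\le\eta\ \text{ for } i>j .$$

**Proof:** The second assertion holds because these coordinates have not yet moved. We prove the first by induction, the case $j=0$ being trivial.

Consider stage $j$, and let $\theta=\tau_{j+1}/\sigma_j$,so that $\mu\le\theta\le1$. Use the coordinates $y_i=\sigma_iu_i/\sigma_j$ for $i\le j$. By the induction hypothesis, the stage begins with $\|y\|\le2\eta$ in the Euclidean norm.

Newton's method is unchanged by an affine change of coordinates, or by rescaling and shifting the objective. So we may regard the stage as applying it to

$$\psi(y)=\|y\|^2+\sum_{a\le b\le c}t_{abc}\,\frac{\sigma_au_a}{\sigma_j}\,\frac{\sigma_bu_b}{\sigma_j}\,u_c .$$

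For $i\le j$ we have $\sigma_iu_i/\sigma_j=y_i$, and $u_i$ is $y_i$ times a number in $(0,1]$. For $i>j$ these two quantities are constants, of absolute value at most $\eta\theta$ and $\eta$ respectively.

The sum has at most $d^3$ terms. Those cubic in $y$ have coefficients at most $C$ in absolute value, and those quadratic in $y$ at most $C\eta$. A term linear in $y$ has $a\le j<b$, so its coefficient is at most $C\eta^2\theta$. Therefore, in operator norms,

$$\|\nabla\psi(0)\|\le\Lambda\eta^2\theta,\qquad \|\nabla^2\psi(0)-2I\|\le\Lambda\eta,\qquad \|\nabla^3\psi\|\le\Lambda .$$

Whenever $\|y\|\le2\eta$, it follows that $\nabla^2\psi(y)\succeq(2-3\Lambda\eta)I\succeq I$, so the Newton step at $y$ is defined. Since $\psi$ is cubic, we have the exact expansion

$$\nabla\psi(0)=\nabla\psi(y)-\nabla^2\psi(y)\,y+\tfrac12\nabla^3\psi[y,y].$$

The next iterate is thus

$$y^+=\nabla^2\psi(y)^{-1}\big(\tfrac12\nabla^3\psi[y,y]-\nabla\psi(0)\big).$$

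Writing $e=\Lambda\|y\|$ and $e^+=\Lambda\|y^+\|$, we get

$$e^+\le \frac{e^2}2+\frac\theta{16}\le\max\Big(e^2,\frac\theta8\Big).$$

Initially $e\le1/2$, so $\|y\|\le2\eta$ throughout the stage. After $\ell$ steps, $e\le\max(2^{-2^\ell},\theta/8)\le\theta/4$. This says that $\|y\|\le\eta\theta$, which is the first assertion. ∎

Apply the lemma with $j=J$, noting that $\tau_{J+1}=\mu$. Since $\sigma_i\ge\mu$ for $i\le J$, the final point has $\|u\|_\infty\le\eta$, and so lies in $F$. Since $\sigma_i<\mu$ for $i>J$, it has $Q\le(d+1)\eta^2\mu^2$. By (2),

$$g\le g(z)+2Q\le\mu .$$

The circuit converts this point back to the original coordinates and outputs it. This proves Theorem 1.1.

To see that the dependence on $\mu$ is optimal, take $f=6x-x^3$ on $[0,2]$, for which $f^*-f(x)=(x-\sqrt2)^2(x+2\sqrt2)$. A rational in $[0,2]$ with denominator $D$ is at distance at least $1/(4D^2)$ from $\sqrt2$. A circuit with $s$ gates produces a denominator $D\le2^{2^{O(s)}}$. Hence $s=\Omega(\log\log(1/\mu))$ as $\mu\to0$.

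## 4 The Complexity of Cubic Programming

We turn to Theorem 1.2. The remaining theorems will follow from the same arguments.

**Membership.** Call a number *large* if it has the form $2^{2^p}$, where $p$ is a fixed polynomial in the length of the instance. Large numbers have circuits of polynomial size. The upper bound in Theorem 2.2 is at most a large number even when the coefficients of $\Psi$ are themselves large.

Apply Theorem 2.2 to the set of values of $\|x\|^2$ on the solutions of the instance. We obtain a large $B_1$ such that, if there is a solution, there is one with $\|x\|_\infty\le B_1$. Add these bounds to the constraints, and call the resulting polytope $S$.

Apply Theorem 2.2 again, now to the set $f(S)$. We obtain a large $B_2$ such that, if $S$ is nonempty, then $|f^*|,|f_*|\le B_2$, and either $f^*=0$ or $|f^*|\ge1/B_2$.

Let $\mu=1/(4B_2^2)$. The machine guesses a circuit of the size allowed by Theorem 1.1, which is polynomial. With its oracle it checks that the output $x$ is defined, that $x\in S$, and that $f(x)>-1/B_2$. For the strict version the last check is $f(x)>0$.

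If the checks succeed then $f^*\ge0$, or $f^*>0$ in the strict version. Conversely, when $S$ is nonempty, Theorem 1.1 supplies a guess with $f(x)\ge f^*-1/(2B_2)$, and this guess succeeds on a yes instance. So both versions are in $\mathrm{NP}^{\mathrm{PosSLP}}$.

**Hardness.** The reduction passes from oracle machines to integer circuits, from these to quaternions, and from quaternions to cubics. The first step is routine.

**Lemma 4.1** *Every language in $\mathrm{NP}^{\mathrm{PosSLP}}$ reduces to* POSITIVE OUTPUTS.

**Proof:** By padding, assume that on a given input the machine makes exactly $N$ queries, each a circuit with $N$ gates whose last gate is its output. Introduce bits for the machine's guesses, its queries and the answers it receives. The Cook–Levin construction, using further bits, gives a CNF formula stating that these form an accepting computation. It remains to check that the answers are true.

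Describe a query by bits $\beta_{k,l,m,\circ}$, where $0\le l,m<k\le N$ and $\circ\in\{+,-,\times\}$. For each $k$ exactly one of these bits is set, and it names the operands and the operation of gate $k$. The gate values are then

$$a_0=1,\qquad a_k=\sum_{l,m,\circ}\beta_{k,l,m,\circ}\,(a_l\circ a_m).$$

The answer bit $\alpha$ is correct exactly when $(2\alpha-1)(2a_N-1)>0$. A clause holds exactly when the sum of its literals is positive. So acceptance is equivalent to the existence of bits making all outputs of a circuit of polynomial size positive.

Replace each bit by $(1+z_i)/2$, and represent each value by an integer numerator over a positive denominator. If $P$ is the numerator of an output, output $2P-1$ instead. This number is never zero, and is positive exactly when $P$ is. ∎

A *quaternion program* is a list of instructions defining unit quaternions $q_1,\dots,q_K$. Instruction $k$ is of one of three kinds:

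1. a *constant*, $q_k=c$, for a given rational unit quaternion $c$;
2. a *choice*, $q_k\in\{1,\mathbf j\}$;
3. a *product*, $q_k=q_l\bar q_m$, with $l,m<k$.

With the constant $1$ available, we can form inverses and ordinary products. A *run* is a sequence $q=(q_1,\dots,q_K)$ obeying the instructions. The *outputs* $\xi_\nu(q)$ are the $\mathbf i$-coordinates of certain designated $q_k$.

**Lemma 4.2** *From an instance of* POSITIVE OUTPUTS *one can construct in polynomial time a quaternion program whose runs correspond to the vectors $z\in\{-1,1\}^r$. In each run, every output is nonzero and has the sign of the corresponding output of the circuit at $z$.*

**Proof:** The idea is to let a unit quaternion near $1+x\mathbf i$ stand for the small real number $x$. For unit quaternions $u,v$ define

$$u\star v=p\,p'\,\bar p\,\bar p',\qquad\text{where } p=\omega u\bar\omega,\quad p'=\bar\omega v\omega .$$

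Suppose that $|u-1-x\mathbf i|\le e$ and $|v-1-y\mathbf i|\le e'$. Let $X\ge|x|+e$ and $Y\ge|y|+e'$. Then $|\bar u-1+x\mathbf i|\le e$, and

$$|uv-1-(x+y)\mathbf i|\le e+e'+XY, \tag{3}$$

$$|u\star v-1-2xy\,\mathbf i|\le 2(eY+e'X)+2XY(X+Y). \tag{4}$$

Inequality (3) follows by expanding the product. For (4), write $p=1+U$ and $p'=1+V$. Then $|U-x\mathbf j|\le e$ and $|V-y\mathbf k|\le e'$, and

$$u\star v-1=(UV-VU)\,\bar p\,\bar p' .$$

The factor $UV-VU$ has norm at most $2XY$ and is within $2(eY+e'X)$ of $2xy\,\mathbf i$. The factor $\bar p\bar p'$ is within $X+Y$ of $1$. This proves (4).

*A small rotation.* We first produce a unit quaternion $\gamma$ with

$$|\gamma-1-\lambda\mathbf i|\le\lambda^2,\qquad 0<\lambda\le1/100, \tag{5}$$

for a very small $\lambda$. The constant $\gamma=(39999+400\,\mathbf i)/40001$ satisfies (5) with $\lambda=400/40001$.

Given (5), let $h=\gamma\star\gamma$. By (4) with $X=Y=2\lambda$,

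$$|h-1-2\lambda^2\mathbf i|\le40\lambda^3\le0.4\lambda^2 .$$

Let $\lambda'$ be twice the $\mathbf i$-coordinate of $h$. Then $3\lambda^2\le\lambda'\le5\lambda^2$, and $|h-1|\le\lambda'$.

Put $h'=-\mathbf i h\mathbf i$, which is $h$ with its $\mathbf j$- and $\mathbf k$-coordinates negated. Then $h-\overline{h'}=\lambda'\mathbf i$. Multiplying on the right by $h'$ gives $hh'=1+\lambda'\mathbf i\,h'$, so

$$|hh'-1-\lambda'\mathbf i|=\lambda'\,|h'-1|\le\lambda'^2 .$$

Thus $hh'$ satisfies (5) with parameter $\lambda'$, and $5\lambda'\le(5\lambda)^2$. After $\rho$ such rounds, using $O(\rho)$ instructions, we have (5) with $\lambda\le2^{-2^\rho}$.

*Coding integers.* Say that a pair $(u,v)$ of unit quaternions *codes* the integer $a$ with error $\epsilon$ if, for some scale $\kappa$ with $0<\kappa\le\epsilon$,

$$|u-1-a\kappa\,\mathbf i|\le\epsilon\kappa\qquad\text{and}\qquad|v-1-\kappa\,\mathbf i|\le\epsilon\kappa .$$

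A code with error $\epsilon$ is also a code with any larger error. If $\epsilon<1$ and $a\ne0$, the $\mathbf i$-coordinate of $u$ is nonzero and has the sign of $a$.

By (5), the pair $(\gamma,\gamma)$ codes $1$ with error $\lambda$. For each input $z_i$ we introduce a choice $c\in\{1,\mathbf j\}$. The pair $(c\gamma\bar c,\gamma)$ then codes $1$ or $-1$, according to the choice, with error $\lambda$.

Let the circuit have $s$ gates, and put $H=2^{2^s}$. Every value $a$ in the circuit satisfies $|a|+1\le H$. Suppose that $(u,v)$ and $(u',v')$ code two such values $a$ and $a'$, with scales $\kappa$ and $\kappa'$ and with error $\epsilon\le1/(9H^3)$. Put $\kappa''=2\kappa\kappa'$, which is at most $\epsilon$.

Apply (4) with $X=H\kappa$ and $Y=H\kappa'$. It shows that

$$u\star u',\qquad u\star v',\qquad v\star u',\qquad v\star v'$$

are within $4H^3\epsilon\kappa''$ of

$$1+aa'\kappa''\mathbf i,\qquad 1+a\kappa''\mathbf i,\qquad 1+a'\kappa''\mathbf i,\qquad 1+\kappa''\mathbf i$$

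respectively. Hence $(u\star u',\,v\star v')$ codes $aa'$. By (3) with $X=Y=H\kappa''$, the pair

$$\big((u\star v')(v\star u'),\ v\star v'\big)$$

codes $a+a'$. Conjugating the factor $v\star u'$ gives a code for $a-a'$. In all three cases the error is at most $9H^3\epsilon$.

Each gate therefore costs $O(1)$ instructions and multiplies the error bound by $9H^3$. Take $\rho=2s+3$. Then $(9H^3)^s\lambda\le2^{7s2^s-2^\rho}<1$. So the hypothesis on $\epsilon$ holds at every gate, and all the final errors are below $1$. ∎

We now express a quaternion program by a cubic. Give each constant or product instruction a variable quaternion $w_k$, that is, four real variables. Give each choice two real variables $\beta_k,\beta_k'$, and put $w_k=\beta_k+\beta_k'\mathbf j$. For an integer $R\ge1$, call $w=(w_1,\dots,w_K)$ *admissible* if all $|w_k|\le R$ and all $\beta_k,\beta_k'\ge0$.

**Lemma 4.3** *Given a quaternion program and $R$, one can construct in polynomial time a rational cubic $\Phi$ that vanishes at every run, and such that for every admissible $w$ there is a run $q$ with $\Phi(w)\ge8\|w-q\|^2$.*

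**Proof:** Define a polynomial $P_k$ for each instruction. For a constant, let $P_k=|w_k-c|^2$. For a choice, let $P_k=\beta_k\beta_k'+(\beta_k+\beta_k'-1)^2$. For a product, let

$$\begin{aligned}P_k&=|w_k-w_l\bar w_m|^2-(1-|w_l|^2)(1-|w_m|^2)\\ &=|w_k|^2+|w_l|^2+|w_m|^2-2\langle w_k,w_l\bar w_m\rangle-1 .\end{aligned}$$

The terms of degree four cancel because the norm is multiplicative. So each $P_k$ is a cubic, and it vanishes at every run.

Let $w$ be admissible. Let $q$ be the run that chooses $1$ where $\beta_k\ge\beta_k'$, and $\mathbf j$ elsewhere. Put $d_k=|w_k-q_k|^2$ and $D_k=\sum_{l<k}d_l$. We claim that

$$P_k\ \ge\ d_k/3-8R^2D_k . \tag{6}$$

For a constant, $P_k=d_k$. For a choice, say with $\beta_k\ge\beta_k'$, we have

$$d_k=(\beta_k-1)^2+\beta_k'^2\le2(\beta_k+\beta_k'-1)^2+3\beta_k'^2\le3P_k .$$

For a product, $|w_l\bar w_m-q_k|\le R\sqrt{d_l}+\sqrt{d_m}\le2R\sqrt{D_k}$, and therefore

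$$|w_k-w_l\bar w_m|^2\ge d_k/2-4R^2D_k .$$

Also $|1-|w_l|^2|\le2R\sqrt{d_l}$, because $|q_l|=1$, and the same holds for $m$. So the subtracted term in $P_k$ is at most $4R^2D_k$. This proves (6).

Now put $M=49R^2$ and $\Phi=\sum_kM^{K+1-k}P_k$. Summing (6) gives

$$\Phi(w)\ \ge\ \sum_kM^{K+1-k}\Big(\frac13-\frac{8R^2}{M-1}\Big)d_k\ \ge\ \frac M6\sum_kd_k\ \ge\ 8\|w-q\|^2 . \qquad ∎$$

To finish the reduction, apply the three lemmas in turn. Introduce a variable $y_\nu$ for each output and one more variable $t$, and let

$$G(w,y,t)=\Phi(w)+\sum_\nu\big(\xi_\nu(w)-y_\nu-t\big)^2-\tfrac12t^2 .$$

Suppose first that some run $q$ has all its outputs positive. Take $w=q$, $t=\min_\nu\xi_\nu(q)$ and $y_\nu=\xi_\nu(q)-t$. Then $G=-t^2/2<0$.

Suppose instead that every run has a negative output. Let $w$ be admissible and $y,t\ge0$. Take the run $q$ given by Lemma 4.3, and an index $\nu$ with $\xi_\nu(q)<0$. Put $\delta=\|w-q\|$ and $e=|\xi_\nu(w)-y_\nu-t|$. Then

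$$0\le t\le\xi_\nu(q)+\delta+e\qquad\text{and}\qquad G\ge8\delta^2+e^2-\tfrac12t^2 . \tag{7}$$

The first inequality gives $t^2<2\delta^2+2e^2$, so the second gives $G>0$.

Let $n$ be the number of real variables, and take $R=4n$. Write each coordinate belonging to a constant or product instruction as $2x_i-1$, and each of the remaining variables as some $x_i$. The point found in the first case lies in $[0,1]^n$. The argument for the second case applies throughout the larger set $\{x\ge0:\sum_ix_i\le n\}$.

Let $f$ be $-G$ with denominators cleared. On either of these two sets, $f^*>0$ for a yes instance and $f^*<0$ for a no instance. The second set is a scaled standard simplex. So both versions of CUBIC PROGRAMMING are hard on the box and on the simplex.

For the last restriction in Theorem 1.2, start from the box instance. Add a variable constrained to equal $1$, so that $f$ may be assumed to have no constant term. Let all coefficients have at most $L$ bits. For each term, let $c=\sum_{l<L}c_l2^l$ be the absolute value of its coefficient in binary, and let $x_i$ be one of its factors. Add new variables satisfying

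$$p_0=0,\qquad 2p_{l+1}=p_l+c_lx_i\quad(0\le l<L).$$

Then $p_L=2^{-L}cx_i$, and we replace $cx_i$ in the term by $p_L$. This multiplies the objective by $2^{-L}$, keeps the feasible region bounded, and leaves only the integers $0,\pm1,\pm2$. The proof of Theorem 1.2 is complete.

**Proof of Theorem 1.3:** By Theorem 2.2 there is a large $B_0$ such that a cubic $f$ is unbounded above on its feasible region exactly when $f-B_0$ is positive somewhere on it. Our membership argument allows large coefficients, so this can be tested in $\mathrm{NP}^{\mathrm{PosSLP}}$. Failure of copositivity is an instance of the strict version of CUBIC PROGRAMMING.

For hardness, take the objective $f$ constructed above, on the standard simplex. Add a variable $x_0$, and multiply each term of degree $k$ by $(x_0+\dots+x_n)^{3-k}$. The resulting cubic form $\hat f$ is positive somewhere on the nonnegative orthant exactly for yes instances. By homogeneity this is equivalent to $\hat f$ being unbounded above there. It also says that $-\hat f$ is not copositive. ∎

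**Proof of Theorem 1.4:** Given an instance of PosSLP with value $N$, apply Lemma 4.2 to a circuit for $2N-1$. The program has no choices, a single run $q$ and a single output $\xi$. Take $R=2$. Then $\Phi(q)=0$ and $\Phi(w)\ge8\|w-q\|^2$ in a neighborhood of $q$, so $\nabla^2\Phi(q)\succeq16I$.

The Hessian is an affine function of $w$ whose coefficients have polynomially many bits. We can therefore choose a positive rational $\zeta\le1/4$, also with polynomially many bits, such that the Hessian is positive definite whenever $\|w-q\|_\infty\le2\zeta$. All such $w$ are admissible.

Compute a rational $\tilde q$ with $\|\tilde q-q\|_\infty\le\zeta$ by running the program in fixed precision. Errors grow by at most a constant factor per instruction, so this takes polynomial time. On the box $\|w-\tilde q\|_\infty\le\zeta$, $0\le y\le1$, consider

$$\Phi(w)+(\xi(w)-y)^2 .$$

Its Hessian is positive definite. Its minimum is zero if $\xi(q)>0$, and positive if $\xi(q)<0$. Negate it, rescale the box to the unit box, and clear denominators. ∎

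**Proof of Theorem 1.5:** Take the program from Lemma 4.2 that performs $\rho$ rounds to produce $\gamma$, and designate $\gamma$ as its only output. It has a single run $q$, and by (5) the number $\xi=\xi(q)$ satisfies $0<\xi\le2^{1-2^\rho}$. Form $G$ on the unit box as above. It has $n=\Theta(\rho)$ variables and takes negative values.

The inequalities (7) hold whatever the sign of the output. By Cauchy–Schwarz,

$$t^2\le(\xi+\delta+e)^2\le\big(\tfrac78+\tfrac18+1\big)\big(\tfrac87\xi^2+8\delta^2+e^2\big),$$

and so $G\ge-\tfrac87\xi^2$ throughout the box.

The coefficients of $G$ have a common denominator that does not depend on $\rho$. So at a rational point with common denominator $D$, a negative value of $G$ has magnitude $\Omega(D^{-3})$. It follows that $\log D=\Omega(2^\rho)$. Take $f$ to be $-G$ with denominators cleared. ∎

Our membership argument used the degree only through Theorem 1.1. An analogue of that theorem for quartics, with any bound polynomial in $n$ and $\log\log(1/\mu)$, would therefore give $\exists\mathbb R=\mathrm{NP}^{\mathrm{PosSLP}}$. The present proof breaks down at (2), since a term of degree four can keep a polynomial nonnegative when the quadratic term no longer controls the others. We also leave open whether concave cubic programming is in $\mathrm P^{\mathrm{PosSLP}}$, which would match Theorem 1.4.
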